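# Polynomial-Time Learning of a Majority of Three Parities Needs $n^{1/2-\alpha}$ Parities Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized $k$-junta is a boolean function of $k$ linear forms over $\mathbb F_2$ in $n$ variables. Arvind, Köbler and Lindner showed that ordinary $k$-juntas are properly PAC learnable in fixed parameter time with a W[2] oracle. We show that this is far from true for generalized juntas, unless NP = RP. Under this assumption, for every $\alpha>0$, no polynomial-time distribution-free algorithm weakly learns the majority of three forms with hypotheses given as functions of $n^{1/2-\alpha}$ forms. Hence no oracle from the W-hierarchy helps. For targets with $n^\alpha$ forms the bound rises to $n^{1-\alpha}$. The proofs rest on a short reduction from 3-SAT to finding a low-rank matrix in an affine space. We also classify all fixed outer functions. Parity decision lists are learnable in polynomial time with a number of forms independent of $n$, and no other outer function is, unless NP = RP.

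**Subject Classification:** Learning theory, computational complexity.

## 1 Introduction

When a target concept depends on few features, one would like a learner to produce a hypothesis that also depends on few features. Arvind, Köbler and Lindner [3] studied this requirement for $k$-juntas, where the features are input variables. They proved that $k$-juntas are properly PAC learnable in fixed parameter time with a W[2] oracle, and that proper learning is W[2]-hard. They also considered *generalized* $k$-juntas
$$f(x)=g(a_1(x),\dots,a_k(x)),$$
where the $a_i$ are linear forms over $\mathbb F_2$. We call $g$ the *link function*. As they observed, the algorithm of Kushilevitz and Mansour [13] learns these functions in fixed parameter time from membership queries. This raises the question whether their oracle result extends to the larger class, perhaps with hypotheses that use more than $k$ forms.

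For ordinary juntas, much is now known about larger hypotheses. The question in [3] about learning $k$-monomials with a number of variables depending only on $k$ has a negative answer unless W[1] has randomized fixed parameter algorithms. This follows from the inapproximability of parameterized set cover [10], recently strengthened in [7,14]. Related results for sparse parities appear in [4]. These problems are nevertheless solvable in polynomial time for each fixed $k$.

We show that generalized juntas are hard already for $k=3$. Unless NP = RP, the majority of three forms cannot be weakly learned in polynomial time by hypotheses with $n^{1/2-\alpha}$ forms, for any $\alpha>0$. Here a hypothesis must list its forms, but may combine them by an arbitrary circuit. Parity decision trees of any polynomial size are excluded too, although the target is such a tree of depth two. As $k$ is constant, an oracle from uniform-XP makes no difference. For targets with $n^{\alpha}$ forms we obtain the bound $n^{1-\alpha}$. All these targets are quadratic polynomials, so they are learnable in polynomial time with $n$ forms.

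We then determine which fixed link functions admit small hypotheses. If $g$ is a decision list over parities, as is every function of two bits, then $O(k\log(k/\varepsilon\delta))$ forms suffice for error $\varepsilon$ and confidence $1-\delta$. For every other $g$, no constant number of forms suffices in polynomial time unless NP = RP. Moreover, $2^{(\log n)^{1-\alpha}}$ forms do not suffice unless NP has randomized quasipolynomial-time algorithms.

Over the reals, Khot and Saket [11] proved that intersections of two halfspaces are hard to learn weakly by functions of any constant number of halfspaces. Over $\mathbb F_2$, the closest earlier work concerns spaces of $N\times N$ matrices that are promised to contain a matrix of rank one. Khot and Saket [12] used such rank gaps to analyze quadratic tests. Guruswami, Ren and Tang [8] showed that, for linear spaces, it is hard to find a nonzero matrix of rank $N^{o(1/\log\log N)}$ unless NP has subexponential-time algorithms. Our Lemma 11 is a variant of their moment matrix argument.

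For majority it is enough to consider affine spaces. For these we obtain any gap $\rho$ with $N=O(|\varphi|^2\rho)$, where $\varphi$ is the given formula. We know of no earlier reduction in which $N$ is linear in the gap. The idea of recovering a set from its power sums in characteristic two is taken from the recent proof of polynomial-factor hardness for the nearest codeword problem [15]; see also [6]. Gaps for that problem carry over to the affine rank problem, by splitting a light vector into unit vectors placed on diagonal blocks. That line of work therefore offers another route to polynomial rank gaps. Our reduction instead encodes an assignment as a single field element and expresses each literal by an Artin–Schreier equation. Spurious solutions then cancel in conjugate pairs.

Section 2 collects definitions and two tools. Section 3 proves the rank gap and the polynomial lower bounds, and Section 4 gives the classification.

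## 2 Preliminaries

### 2.1 Generalized Juntas and Learnability

We identify $\{0,1\}$ with $\mathbb F_2$, and logarithms are binary. For $g:\mathbb F_2^k\to\mathbb F_2$, let $L(g)$ be the class of all functions $x\mapsto g(Ax)$ with $A\in\mathbb F_2^{k\times n}$. A *hypothesis with $\ell$ forms* consists of a matrix $B$ with at most $\ell$ rows and a circuit $\Gamma$. It computes $\Gamma(Bx)$.

All learning is distribution-free. A *weak learner* runs in polynomial time and, for some polynomial $p$, outputs with probability at least $2/3$ a hypothesis of error at most $1/2-1/p(n)$. Fixed parameter (fpt) PAC learning and fpt learning with equivalence queries (EQ) are defined as in [3]. As in an fpt Turing reduction, oracle queries have their parameter bounded by a function of $k$. The class uniform-XP contains the whole W-hierarchy, and its problems are solvable in polynomial time for each fixed parameter value.

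The *spectral norm* of $h$ is the sum of the absolute values of the Fourier coefficients of $(-1)^h$. A hypothesis with $\ell$ forms has spectral norm at most $2^{\ell/2}$, by Parseval's identity and the Cauchy–Schwarz inequality. A parity decision tree with $s$ leaves has spectral norm at most $s$.

Throughout, $\varphi$ is a 3-CNF formula with variables $v_1,\dots,v_m$ and $q$ clauses, and its length satisfies $|\varphi|\ge m+q$. Our lower bounds follow the pattern of Pitt and Valiant [16].

**Lemma 1.** *Let $\mathcal C$ be a concept class. Suppose that, given $\varphi$, we can sample in time $poly(|\varphi|,n)$ from a distribution of pairs $(x,y)\in\mathbb F_2^n\times\mathbb F_2$ such that:*

1) *if $\varphi$ is satisfiable, then some $f\in\mathcal C$ satisfies $y=f(x)$ with probability one;*
2) *if $\varphi$ is unsatisfiable, then $|E(-1)^{y+\Lambda(x)}|\le\eta$ for every linear form $\Lambda$, including zero.*

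*Suppose that a polynomial-time learner for $\mathcal C$ achieves error at most $1/2-\gamma$ with probability at least $2/3$. Let its hypotheses either have $\ell$ forms, where $2^{\ell/2}\le\gamma/\eta$, or be parity decision trees with at most $\gamma/\eta$ leaves. Then satisfiability of $\varphi$ can be decided with bounded error in time $poly(|\varphi|,n,1/\gamma)$.*

*Proof.* Run the learner on the distribution. Reject if it exceeds its time bound or returns a hypothesis of the wrong format. If $\varphi$ is unsatisfiable, Fourier expansion shows that every $h$ of the right format satisfies $|E(-1)^{y+h(x)}|\le\gamma$. Its error is therefore at least $1/2-\gamma/2$. If $\varphi$ is satisfiable, the error is at most $1/2-\gamma$ with probability at least $2/3$. We distinguish these cases with $O(\gamma^{-2})$ fresh examples. □

We also use the standard fact that NP ⊆ BPP implies NP = RP.

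### 2.2 Power Sums in Characteristic Two

Let $K$ be a finite field of characteristic two, with algebraic closure $\overline K$ and trace $\mathrm{Tr}_K:K\to\mathbb F_2$. The pairing $(a,b)\mapsto\mathrm{Tr}_K(ab)$ is nondegenerate. The equation $z^2+z=a$ has a solution in $K$ if and only if $\mathrm{Tr}_K(a)=0$. If $K'$ is an extension of $K$ of odd degree, then $\mathrm{Tr}_{K'}$ agrees with $\mathrm{Tr}_K$ on $K$.

We put $0^0=1$. Invertibility of Vandermonde matrices gives the following fact.

> (V) If a list of at most $s$ elements of $\overline K$ has vanishing $j$-th power sum for $0\le j<s$, then every element occurs in it an even number of times.

Let $K[Y]_{\le d}$ denote the polynomials of degree at most $d$. The *Hankel matrix* of a $K$-linear map $\lambda:K[Y]_{\le 2D}\to K$ is $(\lambda(Y^{i+j}))_{0\le i,j\le D}$.

**Lemma 2.** *Let $D\ge2\rho$. Suppose that the Hankel matrix of $\lambda$ has rank at most $\rho$, and that $\lambda(Y^{2j})=\lambda(Y^j)^2$ for $0\le j\le D$. Then there is a set $S\subseteq\overline K$ of at most $\rho$ elements, invariant under $\mathrm{Gal}(\overline K/K)$, such that*
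$$\lambda(p)=\sum_{\xi\in S}p(\xi)\qquad\text{for all }p\in K[Y]_{\le D}.$$

*Proof.* The first $\rho+1$ columns of the Hankel matrix are dependent. So there is a monic $P\in K[Y]$ of degree at most $\rho$ with $\lambda(Y^iP)=0$ for $0\le i\le D$. Extend $\lambda$ linearly over $\overline K$, and define $\lambda'(p)=\lambda(p\bmod P)$ for all $p\in\overline K[Y]$. Then $\lambda'$ agrees with $\lambda$ up to degree $D$.

If $p_0=p\bmod P$, then $p_0^2$ has degree at most $D$. Since squaring is additive,
$$\lambda'(p^2)=\lambda(p_0^2)=\lambda(p_0)^2=\lambda'(p)^2.\tag{1}$$
If $p$ vanishes at every root of $P$, then $P$ divides $p^{2^i}$ for some $i$, and (1) gives $\lambda'(p)=0$. Hence $\lambda'(p)=\sum_\xi c_\xi p(\xi)$ for some constants $c_\xi$, where $\xi$ ranges over the distinct roots of $P$. Apply (1) to a polynomial that is one at $\xi$ and zero at the other roots. This gives $c_\xi\in\{0,1\}$, and we let $S=\{\xi\mid c_\xi=1\}$.

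All power sums $\lambda'(Y^j)$ of $S$ lie in $K$. So every Galois conjugate of $S$ has the same power sums, and equals $S$ by (V). □

## 3 PAC Learning of Generalized Juntas

We first translate $\varphi$ into linear conditions on power sums. Let $K=\mathbb F_{2^m}$, which can be constructed deterministically in polynomial time [17]. Fix a basis $\beta_1,\dots,\beta_m$ of $K$ over $\mathbb F_2$ and an element $\theta$ of trace one. An element $w\in K$ encodes the assignment $v_i=\mathrm{Tr}_K(\beta_iw)$, and every assignment arises in this way.

Let $T$ consist of an index $0$ and the $3q$ occurrences of literals in $\varphi$. If the occurrence $t$ asserts $v_i=b$, put
$$\pi_t(Y)=\beta_i^{-1}(Y^2+Y+b\theta).$$
By the trace criterion, $w$ satisfies this literal exactly when $w=\pi_t(z)$ for some $z\in K$.

**Definition 3.** *Let $\rho\ge1$ and $D=8\rho$. A* moment system *for $(\varphi,\rho)$ is a family of $K$-linear maps $\lambda_t:K[Y]_{\le2D}\to K$, for $t\in T$, such that:*

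1) $\lambda_0(1)=1$;
2) $\lambda_t(Y^{2j})=\lambda_t(Y^j)^2$ *for all $t\in T$ and $0\le j\le D$;*
3) $\lambda_0(Y^j)=\sum_{t\in c}\lambda_t(\pi_t^{\,j})$ *for every clause $c$ and $0\le j<4\rho$.*

Squaring is $\mathbb F_2$-linear. So these conditions are affine equations over $\mathbb F_2$ in the binary coordinates of the values $\lambda_t(Y^j)$, and they can be written down in time $poly(|\varphi|,\rho)$.

**Lemma 4.** *If $\varphi$ is satisfiable, there is a moment system in which each $\lambda_t$ is either zero or evaluation at a point $z_t\in K$. If $\varphi$ is unsatisfiable, then in every moment system some $\lambda_t$ has a Hankel matrix of rank greater than $\rho$.*

*Proof.* Let $w$ encode a satisfying assignment, and put $z_0=w$. In each clause select one true literal $t$ and a point $z_t\in K$ with $\pi_t(z_t)=w$. Let $\lambda_t$ be evaluation at $z_t$ if $t=0$ or $t$ is selected, and zero otherwise. All three conditions hold.

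Conversely, suppose that all Hankel matrices of some moment system have rank at most $\rho$. Let $S_t$ be the sets given by Lemma 2. By condition 1, $S_0$ has odd cardinality, so it contains a Galois orbit of odd size. Fix $\xi$ in this orbit. Then $K'=K(\xi)$ has odd degree over $K$. We claim that the assignment
$$v_i=\mathrm{Tr}_{K'}(\beta_i\xi),\qquad i=1,\dots,m,$$
satisfies $\varphi$.

Fix a clause $c$. For $j<4\rho$ the polynomial $\pi_t^{\,j}$ has degree at most $D$, so condition 3 reads
$$\sum_{\omega\in S_0}\omega^j+\sum_{t\in c}\ \sum_{\zeta\in S_t}\pi_t(\zeta)^j=0 .$$
The left side is a power sum of a list of at most $4\rho$ elements. By (V), $\xi$ occurs in this list an even number of times, and it occurs once in $S_0$. Hence for some $t\in c$ the number of $\zeta\in S_t$ with $\pi_t(\zeta)=\xi$ is odd. Since $\pi_t$ is quadratic, there is exactly one such $\zeta$.

Every automorphism of $\overline K$ over $K'$ fixes $\xi$ and $\pi_t$, and preserves $S_t$. It therefore fixes $\zeta$, which shows that $\zeta\in K'$. If $t$ asserts $v_i=b$, then $\beta_i\xi=\zeta^2+\zeta+b\theta$. Taking traces in $K'$ gives
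$$\mathrm{Tr}_{K'}(\beta_i\xi)=b\,\mathrm{Tr}_{K'}(\theta)=b,$$
because $K'$ has odd degree over $K$. Thus $c$ is satisfied. □

We now combine all the Hankel matrices into one binary matrix.

**Theorem 5.** *Given $\varphi$ and $\rho$, one can compute deterministically in time $poly(|\varphi|,\rho)$ a system of affine equations defining a set $\mathcal A\subseteq\mathbb F_2^{N\times N}$, where $N=m(3q+1)(8\rho+1)$, such that:*

1) *if $\varphi$ is satisfiable, then $\mathcal A$ contains a matrix $uu^T$ of rank one;*
2) *if $\varphi$ is unsatisfiable, then every matrix in $\mathcal A$ has rank greater than $\rho$.*

*In particular, for every $\alpha\in(0,1)$ it is NP-hard to distinguish affine spaces that contain a matrix of rank one from those that contain no matrix of rank at most $N^{1-\alpha}$.*

*Proof.* Index the $N$ coordinates by triples $(t,j,i)$ with $t\in T$, $0\le j\le D$ and $1\le i\le m$. Let $E_t\in K^{(D+1)\times N}$ have the entry $\beta_i$ in row $j$ and column $(t,j,i)$, and zeros elsewhere. Let $\mathcal A$ consist of all binary matrices $M$ for which the matrices $E_tME_t^T$ are the Hankel matrices of a moment system. This is a system of affine equations in the entries of $M$, and $0\notin\mathcal A$.

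If $\varphi$ is satisfiable, take the moment system from Lemma 4. Choose $u\in\mathbb F_2^N$ so that $E_tu=(1,z_t,\dots,z_t^D)^T$ when $\lambda_t$ is an evaluation, and $E_tu=0$ otherwise. Then $uu^T\in\mathcal A$.

The rank of $E_tME_t^T$ is at most the rank of $M$, which is the same over $K$ as over $\mathbb F_2$. So the second claim also follows from Lemma 4. For the last claim, take $\rho=|\varphi|^a$ for a sufficiently large constant $a$. □

To turn matrices into labeled examples we use the quadratic consistency test of [2]. As in [12], its analysis depends on rank. Let $\mathrm{maj}$ denote the majority of three bits.

**Theorem 6.** *Let $\alpha>0$. Unless* NP = RP*, the class $L(\mathrm{maj})$ has no weak learner whose hypotheses have $n^{1/2-\alpha}$ forms, and no weak learner whose hypotheses are parity decision trees.*

*Moreover, let $\sigma>0$ be rational. Unless 3-SAT has a randomized algorithm with running time $2^{O(|\varphi|^\sigma)}$, this class has no weak learner whose hypotheses have $\sqrt n/(\log n)^{3/\sigma}$ forms.*

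*Proof.* Write the equations of Theorem 5 as $\langle C_i,M\rangle=b_i$, using the entrywise inner product. Let $(C,y)$ be the sum of a uniformly random subset of the pairs $(C_i,b_i)$. Choose $r,s\in\mathbb F_2^N$ independently and uniformly. The example is
$$x=(r,\ s,\ Z),\qquad Z=C+rs^T,$$
and its label is $y$. Thus $n=N^2+2N$.

Suppose that $uu^T\in\mathcal A$. Then $u^TCu=y$. Consider the linear forms $a_1(x)=u^Tr$, $a_2(x)=u^Ts$ and $a_3(x)=u^TZu$. They satisfy
$$y=a_1a_2+a_3=\mathrm{maj}(a_1+a_3,\ a_2+a_3,\ a_3).$$

Now suppose that $\varphi$ is unsatisfiable. Every linear form can be written as $\Lambda(x)=e^Tr+e'^Ts+\langle M,Z\rangle$. By independence,
$$E(-1)^{y+\Lambda(x)}=E(-1)^{y+\langle M,C\rangle}\cdot E(-1)^{r^TMs+e^Tr+e'^Ts}.$$
The first factor is zero unless $M\in\mathcal A$. Averaging over $s$ bounds the absolute value of the second factor by $\Pr[M^Tr=e']\le2^{-\operatorname{rank}M}$. So the distribution satisfies Lemma 1 with $\eta=2^{-\rho}$.

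We have $\rho\le\sqrt n=O(|\varphi|^2\rho)$. For the first statement we may assume $\alpha<1/2$, and we take $\rho=|\varphi|^{\lceil1/\alpha\rceil}$. Then $n$ is polynomial in $|\varphi|$, and
$$n^{1/2-\alpha}=O(\rho^{(1+2\alpha)(1-2\alpha)})=o(\rho).$$
The advantage $\gamma$ is inverse polynomial in $n$, so $\gamma/\eta\ge2^{\rho/2}$ for all sufficiently long $\varphi$. Lemma 1 therefore applies both to hypotheses with $n^{1/2-\alpha}$ forms and to trees of polynomial size. It gives NP ⊆ BPP.

For the second statement take $\rho=2^{\lceil|\varphi|^\sigma\rceil}$. Then $n=2^{O(|\varphi|^\sigma)}$ and $(\log n)^{3/\sigma}\ge|\varphi|^3$. For long $\varphi$ the number of forms is at most $\rho$, and Lemma 1 applies again. □

It follows that Theorem 3 of [3] has no counterpart for generalized juntas, even with a stronger oracle and much larger hypotheses.

**Corollary 7.** *Let $\alpha>0$ and let $F$ be any function. Unless* NP = RP*, generalized $k$-juntas are neither fpt PAC-learnable nor randomized fpt EQ-learnable by hypotheses with $F(k)n^{1/2-\alpha}$ forms, even with access to a* uniform-XP *oracle.*

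*Proof.* Fix $k=3$. All oracle queries then have bounded parameter, so the learner and its oracle together run in polynomial time. Equivalence queries can be simulated with random examples without changing the format of the hypotheses [1]. Finally, $F(3)n^{1/2-\alpha}\le n^{1/2-\alpha/2}$ for large $n$, and only large $n$ matter in the proof of Theorem 6. □

The square root in Theorem 6 arises because an example contains an entire matrix. If the target may have more forms, we can use the Hankel matrices directly and avoid this loss.

**Theorem 8.** *Let $\alpha\in(0,1)$, and let $\mathcal C$ consist of the generalized $k$-juntas with $k\le n^\alpha$ whose link function has degree at most two. Then $\mathcal C$ is PAC-learnable in polynomial time by hypotheses with $n$ forms. Unless* NP = RP*, it has no weak learner whose hypotheses have $n^{1-\alpha}$ forms.*

*Proof.* A quadratic polynomial consistent with a sample can be found by solving a linear system. The first claim then follows from Occam's razor [5].

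For the second claim, pair a family $\lambda=(\lambda_t)$ of $K$-linear maps with a family $Z=(Z_t)$ of polynomials in $K[Y]_{\le2D}$ by
$$\langle\lambda,Z\rangle=\sum_{t\in T}\mathrm{Tr}_K\,\lambda_t(Z_t).$$
This pairing is nondegenerate over $\mathbb F_2$, so the equations of Definition 3 can be written as $\langle\lambda,C^{(i)}\rangle=b_i$. Let $(C,y)$ be the sum of a uniformly random subset of the pairs $(C^{(i)},b_i)$. Choose all $r_t,s_t\in K[Y]_{\le D}$ independently and uniformly. The example $x$ lists the binary coordinates of $r_t$, $s_t$ and $Z_t=C_t+r_ts_t$ for all $t$. Its label is $y$, and $\rho\le n=O(|\varphi|^2\rho)$.

If $\varphi$ is satisfiable, the moment system of Lemma 4 gives
$$y=\sum_{t:\lambda_t\ne0}\mathrm{Tr}_K\bigl(Z_t(z_t)+r_t(z_t)s_t(z_t)\bigr).$$
This is a quadratic function of $O(|\varphi|^2)$ linear forms in $x$.

Let $\varphi$ be unsatisfiable, and consider a linear form whose part in $Z$ is $\langle\lambda,Z\rangle$. Its correlation with $y$ is zero unless $\lambda$ is a moment system. In that case some $\lambda_t$ has a Hankel matrix $H$ of rank greater than $\rho$. In terms of coefficient vectors, $\lambda_t(r_ts_t)=s_t^THr_t$. So the average over $s_t$ vanishes unless $Hr_t$ equals one particular vector, which happens with probability at most $2^{-\rho}$.

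Take $\rho=|\varphi|^{\lceil3/\alpha\rceil}$, so that $n^\alpha\ge|\varphi|^3$. For long $\varphi$ the target has at most $n^\alpha$ forms, and $n^{1-\alpha}\le\rho$. Lemma 1 completes the proof. □

## 4 Learning with a Fixed Link Function

A *parity decision list* is a sequence of pairs $(a_i,b_i)$, where $a_i$ is an affine function, $b_i$ is a bit, and the last $a_i$ is the constant one. Its value at $z$ is $b_i$ for the first $i$ with $a_i(z)=1$.

Call a nonempty affine subspace $G\subseteq\mathbb F_2^k$ *mixed* for $g$ if both $G\cap g^{-1}(0)$ and $G\cap g^{-1}(1)$ have affine hull $G$. Put $G_0=\mathbb F_2^k$, and let $G_{i+1}$ be the affine hull of $\{z\in G_i\mid g(z)\ne i\bmod2\}$.

**Lemma 9.** *The following are equivalent:*

1) *$g$ is a parity decision list;*
2) *no affine subspace is mixed for $g$;*
3) $G_{k+2}=\emptyset$.

*Proof.* Assume 1), and let $G$ be a nonempty affine subspace. Let $a_i$ be the first test that does not vanish identically on $G$. All points of $G$ with $g\ne b_i$ satisfy $a_i=0$, so $G$ is not mixed.

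If $G_i=G_{i+1}\ne\emptyset$ for some $i\ge1$, then $G_i$ is mixed. Hence under 2) the chain decreases strictly from $G_1$ until it becomes empty, which gives 3).

Finally, $g$ equals $i\bmod 2$ on $G_i\setminus G_{i+1}$. Under 3) we obtain a decision list by listing, for $i=0,\dots,k+1$, affine functions whose common zero set is $G_{i+1}$, each with output $i\bmod2$. □

A mixed subspace of dimension $j$ must satisfy $2(j+1)\le2^j$, so $j\ge3$. Thus the next theorem covers every function of two forms, and the number three in Theorem 6 cannot be lowered. The algorithm is the one for nested differences due to Helmbold, Sloan and Warmuth [9], followed by hashing.

**Theorem 10.** *If $g:\mathbb F_2^k\to\mathbb F_2$ is a parity decision list, then $L(g)$ is PAC-learnable in time $poly(n,k,1/\varepsilon,1/\delta)$ by hypotheses with $(k+1)\lceil\log(4(k+1)/(\varepsilon\delta))\rceil$ forms.*

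*Proof.* Put $W_0=\mathbb F_2^n$. Let $W_{i+1}$ be the affine hull of those sample points in $W_i$ whose label differs from $i\bmod2$. If the target is $g(Ax)$, induction gives $AW_i\subseteq G_i$. Hence $W_{k+2}=\emptyset$.

Let $h(x)$ be the parity of the largest $i$ with $x\in W_i$. This function is consistent with the sample and has a description of $O(kn^2)$ bits. By [5], a polynomial sample ensures that its error is at most $\varepsilon/2$ with probability at least $1-\delta/2$.

Put $a=\lceil\log(4(k+1)/(\varepsilon\delta))\rceil$. For each nonempty $W_i$ with $i\ge1$, replace its defining equations by $a$ independent random sums of them. Any fixed point outside $W_i$ passes the new test with probability $2^{-a}$. So the expected measure of the points whose classification changes is at most $\varepsilon\delta/4$. By Markov's inequality, this measure exceeds $\varepsilon/2$ with probability at most $\delta/2$. □

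For a general link function, the two labels may require different kinds of random examples. We therefore need a rank bound for all nonzero solutions of a homogeneous system, which Theorem 5 does not provide.

Let $P_d$ be the space of functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $d$ in the variables of $\varphi$. A *term* is a product of literals. Let $I_d$ be the span of all terms that have at most $d$ literals and include the negations of all literals of some clause. A linear functional on $P_d$ is *admissible* if it vanishes on $I_d$. If $\lambda$ is admissible on $P_d$ and $r\in P_D$, then $s\mapsto\lambda(rs)$ is admissible on $P_{d-D}$.

The following bound is of the same kind as the one in [8]. We include a direct proof of the version we need.

**Lemma 11.** *Let $\varphi$ be unsatisfiable, let $a\ge1$ and $D=5a$, and let $d\ge2D$. For every nonzero admissible $\lambda$ on $P_d$, the bilinear form $(r,s)\mapsto\lambda(rs)$ on $P_D\times P_{d-D}$ has rank at least $2^a$.*

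*Proof.* Write $v_S=\prod_{i\in S}v_i$, and choose an inclusion-minimal $S$ of size at most $d$ with $\lambda(v_S)=1$.

First suppose that $|S|\ge2a$, and put $e=\max(a,|S|-d+D)$. Then $e\le D$, $|S|-e\le d-D$ and $a\le e\le|S|-a$. For $e$-element subsets $U,U'$ of $S$, minimality shows that $\lambda(v_Uv_{S\setminus U'})=1$ exactly when $U=U'$. So the rank is at least $\binom{|S|}{e}\ge2^a$.

Now suppose that $|S|<2a$. We claim that every term $\tau$ with at most $D-3$ literals and $\lambda(\tau)=1$ has two disjoint extensions, by at most three literals each, on which $\lambda$ is one. For each $i$ there is exactly one bit $b_i$ with $\lambda(\tau\cdot[v_i=b_i])=1$. The assignment $(b_i)$ falsifies some clause. Consider the extensions of $\tau$ by all assignments to the variables of that clause. Their $\lambda$-values sum to one. If just one of these values were one, then summing over all but one variable would show that its assignment agrees with $(b_i)$. That extension would lie in $I_d$, contradicting admissibility. This proves the claim.

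Starting from $v_S$, apply the claim to every current term for $a$ rounds. We obtain $2^a$ pairwise disjoint terms $\tau_i\in P_D$ with $\lambda(\tau_i)=1$. The matrix $(\lambda(\tau_i\tau_j))$ is the identity. □

**Theorem 12.** *Let $g:\mathbb F_2^k\to\mathbb F_2$ be a fixed function that is not a parity decision list. Suppose that a polynomial-time algorithm learns $L(g)$ to error $1/4$, with probability at least $2/3$, by hypotheses with $\ell$ forms.*

1) *If $\ell$ is constant, then* NP = RP.
2) *If $\ell\le2^{(\log n)^{1-\alpha}}$ for some $\alpha\in(0,1)$, then* NP *has randomized quasipolynomial-time algorithms.*

*Proof.* By Lemma 9 there is a mixed subspace $G$. Let $j$ be its dimension and $G'$ the parallel linear subspace. For each $y\in\{0,1\}$ choose $p_y\in G$ and a basis $u_{y,1},\dots,u_{y,j}$ of $G'$ such that $g$ equals $y$ at $p_y$ and at every $p_y+u_{y,i}$.

Let $D=5a$ and $d=(j+1)D$, where $a$ is chosen below. Independently and uniformly choose a label $y$, functions $r_1,\dots,r_j,s_1,\dots,s_j\in P_D$, and a tuple $C\in(I_d)^k$. Put
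$$e_i=s_i\,r_i\prod_{l\ne i}(1+r_l),\qquad Z=p_y+\sum_{i=1}^je_i\,u_{y,i}+C\ \in\ (P_d)^k.$$
The example $x$ is the coefficient vector of $Z$. Thus $n\le k(m+1)^d$, and sampling takes time $poly(|\varphi|,n)$.

Let $w$ be a satisfying assignment. Then $C(w)=0$, and at most one $e_i(w)$ is nonzero. Hence $g(Z(w))=y$. The $k$ coordinates of $Z(w)$ are linear forms in $x$, so the labels agree with a concept in $L(g)$.

Now let $\varphi$ be unsatisfiable, and let $\Lambda$ be a linear form on $(P_d)^k$. If $\Lambda$ does not vanish on $(I_d)^k$, averaging over $C$ shows that its correlation with $y$ is zero. Otherwise, for every $u\in\mathbb F_2^k$ the functional $\Lambda_u(r)=\Lambda(r\,u)$ is admissible, and
$$\Lambda(Z)=\Lambda_{p_y}(1)+\sum_{i=1}^j\Lambda_{u_{y,i}}(e_i).$$
If $\Lambda_u=0$ for all $u\in G'$, this is a constant. It is the same constant for both labels because $p_0+p_1\in G'$. So the correlation is again zero.

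In the remaining case, fix $y$ and choose $i$ such that $\lambda=\Lambda_{u_{y,i}}$ is nonzero. The product $R=r_i\prod_{l\ne i}(1+r_l)$ has $j$ independent factors, each uniform in $P_D$. Absorb these factors into $\lambda$ one at a time. By Lemma 11, each step turns a nonzero admissible functional into zero with probability at most $2^{-2^a}$. So, except with probability $j2^{-2^a}$, the functional $s\mapsto\lambda(Rs)$ is nonzero on $P_D$. Averaging over $s_i$ then makes $\Lambda(Z)$ uniform. The distribution therefore satisfies Lemma 1 with $\eta=j2^{-2^a}$.

For 1), take a constant $a$ with $\eta2^{\ell/2}\le1/4$. For 2), take $a=\lceil\log|\varphi|\rceil^{\lceil1/\alpha\rceil}$. Then $n$ is quasipolynomial in $|\varphi|$, and $\log n=O(a^{1+\alpha})$. For long $\varphi$ we have $\ell\le2^a$, and again $\eta2^{\ell/2}\le1/4$. □

## 5 Discussion and Open Problems

Ordinary and generalized juntas are both learnable in fixed parameter time from membership queries. With random examples and hypotheses of bounded dimension they behave differently. A W[2] oracle gives proper learning of the former. For the latter, unless NP = RP, even a uniform-XP oracle does not bring the number of forms down to $n^{1/2-\alpha}$.

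The exponents in Theorems 5 and 8 are best possible, but we have not shown that the exponent $1/2$ in Theorem 6 is. Can the majority of three forms be learned in polynomial time with $n^{1/2+o(1)}$ forms, or at least with $n^{0.99}$ forms? It is also open whether the bound of Theorem 12 can be raised to a fixed power of $n$ for every link function that is not a parity decision list.
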